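# Almost Polynomial Risk-Averse Planning in Hidden Markov Markets with Smooth Utility, Few Assets and Bounded Sharpe Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Risk-Sensitive POMDPs were introduced to plan investments when the state of the market is hidden. Value iteration solves them over a belief space whose dimension grows with the number of hidden states. We show that this dimension need not be an obstacle. Our investor observes returns, does not influence the market, and may take any position in a fixed number of assets. We assume bounded returns with a uniform downside, a bounded total squared Sharpe ratio, and an absolute risk aversion that is Hölder continuous and bounded away from zero and infinity. The paper has three results: (i) For horizon $N$ and observation set $Z$, a randomized algorithm acts $\epsilon$-optimally in time $(N|Z|)^{O(\log\log(1/\epsilon))}\epsilon^{-O(1)}$, multiplied by a factor quadratic in the number of hidden states. (ii) For every such utility and $N\ge1/\epsilon$, the exponent $\log\log(1/\epsilon)$ is optimal up to a constant among algorithms that access the market only through one-step forecasts. (iii) Without the Sharpe bound, approximating the value of an explicit hidden Markov market is PSPACE-hard, even for one asset and exponential utility.

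**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** POMDPs, Expected Utility, Portfolio Choice, Nested Simulation

## 1. INTRODUCTION

An investor rarely knows the state of the market and is rarely indifferent to risk. Marecki and Varakantham [14] combined these two features in Risk-Sensitive POMDPs and tested their solver on a market with 100 hidden states. Their work raises a basic question: can one plan for a general utility, with a guarantee, when both the number of hidden states and the horizon are large?

The standard guarantees are exponential in one of these two quantities. Grids over beliefs are exponential in the number of states, while exact value iteration and sparse sampling [11] are at least exponential in the horizon in the worst case. Recent methods for related convex programs avoid both costs by nesting simulations [5, 21], but they are exponential in a power of $1/\epsilon$. Each level of nesting multiplies the running time, so the number of levels is decisive. Even an iteration that halves its error at every level needs about $\log(1/\epsilon)$ of them.

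We prove that $O(\log\log(1/\epsilon))$ levels suffice for a price-taking investor who observes returns and has no position limits. We require a fixed number of assets with bounded returns and uniform downside, a bounded total squared Sharpe ratio, and a Hölder continuous risk aversion that lies between two positive constants. Nothing is assumed about how fast the hidden state mixes or how informative the observations are. The main step turns any value function with error $\delta$ into one with error $\delta^{1+c}$, where $c>0$ does not depend on the horizon. We then prove a matching lower bound for algorithms that use only forecasts. Finally, we show that the problem becomes PSPACE-hard when the Sharpe bound is removed.

## 2. MOTIVATION

If trading does not affect the market, a risk-neutral agent with a fixed position limit has nothing to plan. It maximizes its expected return one epoch at a time. Risk aversion changes this.

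Let $U(w)=-e^{-w}$, and let an asset gain or lose one dollar each day. Tomorrow's market is equally likely to be *good*, in which case the asset gains with probability $4/5$, or *flat*, in which case it is a fair bet. Optimal trading tomorrow multiplies $\mathbb E[e^{-w}]$ by $4/5$ in a good market and by $1$ in a flat one. Today the asset is a fair bet, and tonight the agent learns tomorrow's state.

(a) If that state is independent of today's return, the agent does not trade today. Its multiplier is the arithmetic mean $0.9$.

(b) If the market turns good exactly when today's return is positive, the agent sells $\frac12\log\frac54$ units as a hedge [15]. Its multiplier is the geometric mean $\sqrt{0.8}\approx0.894$.

Thus today's position depends on the solutions of future planning problems. However, the two means differ only by about the *square* of the gap between the future values. Our algorithm exploits this squaring, and our lower bound iterates it.

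## 3. RISK-SENSITIVE MARKETS

A *market* runs for $N$ decision epochs. After epoch $n$ the agent receives an observation $z_{n+1}$ from a finite set $Z$. Given the history $h_n=(z_1,\dots,z_n)$, this observation has law $p(\cdot|h_n)$, whatever the agent does. It determines a vector $X_{n+1}=x(h_n,z_{n+1})\in\mathbb R^d$ of asset returns. Histories of probability zero are ignored.

A policy chooses a position $\theta_n\in\mathbb R^d$ as a function of $h_n$. Wealth starts at $w_0$ and follows $W_{n+1}=W_n+\theta_n\cdot X_{n+1}$. The agent maximizes $\mathbb E[U(W_N+B)]$. Here $B=B(h_N)$ is a final payment, which is zero for pure investment and negative for a liability.

A *forecast* at $h$ reports $p(\cdot|h)$ and $x(h,\cdot)$, or $B(h)$ if $h$ has length $N$. In a *hidden Markov market*, $x$ and $B$ depend only on the latest observation, and
$$p(z|h)=\sum_{s,s'\in S}b_h(s)P(s'|s)O(z|s'),$$
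where $b_h$ is the belief over the hidden states $S$ after $h$. A forecast then takes $O(N|S|^2+|S||Z|)$ operations. Our setting differs from that of [14] in that the market is exogenous, positions are divisible, realized returns are observed, and the utility is smooth.

Write $\mathbb E_n$ for expectation given $h_n$. Let $\mu_n$ and $\Sigma_n$ be the conditional mean and covariance of $X_{n+1}$, and let $y^-=\max(-y,0)$. We fix a constant $K\ge5$ and assume the following.

**(A1)** $|X_{n+1}|\le1$, and $\mathbb E_n(u\cdot X_{n+1})^-\ge1/K$ for every unit vector $u$.

**(A2)** $\sum_{n<N}|\mu_n|^2\le K$ and $|B|\le K$ on every history.

**(A3)** $U\in C^2(\mathbb R)$ and $U'>0$. The risk aversion $A=-U''/U'$ takes values in $[1/K,K]$ and satisfies $|A(w)-A(w')|\le K|w-w'|^{1/K}$.

Choosing the sign of $u$ so that $u\cdot\mu_n\ge0$ shows that the eigenvalues of $\Sigma_n$ lie in $[K^{-2},1]$. Its trace is at most 1, so $d\le K^2$. Up to constants, (A2) therefore bounds the sum of the squared Sharpe ratios $\mu_n^\top\Sigma_n^{-1}\mu_n$. The bound on the means holds if each hidden state has mean return of norm at most $\sqrt{K/N}$. This is the usual scaling when a fixed period is divided into $N$ trading dates. Assumption (A3) covers, for example, every positive mixture of exponential utilities with rates in a compact subset of $(0,\infty)$.

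Throughout, $c$ and $C$ denote positive constants that depend only on $K$, and $f\asymp g$ means $cg\le f\le Cg$. By (A3), $U$ is bounded above. We normalize $U(+\infty)=0$ and work with the *loss* $L=-U$. Integrating (A3) gives
$$L/K\le-L'\le KL,\qquad L/K^2\le L''\le K^2L.\tag{1}$$
In particular, $L(w')\asymp L(w)$ whenever $|w'-w|\le C$.

Let $V(h,w)$ be the least expected loss from history $h$ and wealth $w$. A policy is *$\epsilon$-optimal* if its expected loss is at most $(1+\epsilon)V$. By (1), its certainty equivalent is then within $K\epsilon$ of the best one. Real arithmetic operations, random draws and evaluations of $L$ have unit cost.

## 4. SOLVING RISK-SENSITIVE MARKETS

**Theorem 1.** *Assume (A1)–(A3) and let $0<\epsilon<1/16$. There is a randomized algorithm that, with probability at least $1-\epsilon$ over its own coins, estimates $V(\emptyset,w_0)$ within relative error $\epsilon$ and implements an $\epsilon$-optimal policy online. In total it uses*
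$$(N|Z|)^{C\log\log(1/\epsilon)}\,\epsilon^{-C}$$
*forecasts and operations, where $C$ depends only on $K$. For a hidden Markov market, the running time is $|S|^2$ times a bound of this form.*

We first list the properties of $V$ that we need. We then show how to refine an approximation of $V$, and finally how to obtain the first approximation.

### 4.1 Value Iteration

We have $V(h_N,w)=L(w+B)$ and
$$V(h_n,w)=\min_\theta\ \mathbb E_nV(h_{n+1},w+\theta\cdot X_{n+1}).\tag{2}$$
Let $\theta^*(h,w)$ be the minimizer and $W^*$ the optimal wealth process started from $(h,w)$. Primes on $V$ denote derivatives in wealth. Every continuation of a market satisfies (A1)–(A3), so the following facts apply from any history. They are proved in Lemmas 1–3 in the Appendix.

**(V1)** $V\asymp-V'\asymp V''\asymp L(w)$, and $|\theta^*|\le C$.

**(V2)** $V(h_n,W_n^*)$ and $V'(h_n,W_n^*)$ are martingales, and $\mathbb E_n[V'(h_{n+1},W^*_{n+1})X_{n+1}]=0$. For fixed $y$, $V(h_n,y)$ is a submartingale.

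**(V3)** There is $\alpha=\alpha(K)\in(0,1]$ such that $|V''(h,w')-V''(h,w)|\le C|w'-w|^\alpha L(w)$ for $|w'-w|\le1$.

**(V4)** For every stopping time $\sigma$, $\ \mathbb E[L(W^*_\sigma);\,|W^*_\sigma-w|\ge R]\le Ce^{-cR}L(w)$.

Define $\operatorname{gap}_h(u,v)=V(h,u)-V(h,v)-V'(h,v)(u-v)\ge0$. By (V1), this is $\asymp L(v)(u-v)^2$ if $|u-v|\le C$, and it is at least $cL(u)$ if $u\le v-1$.

Let $W$ be the wealth of any policy started from $(h,w')$. By (V2), $V'(h_n,W_n^*)(W_n-W_n^*)$ is a martingale. Hence, for every stopping time $\sigma$,
$$\mathbb E\operatorname{gap}_{h_\sigma}(W_\sigma,W^*_\sigma)=\mathbb EV(h_\sigma,W_\sigma)-V(h,w)-V'(h,w)(w'-w).\tag{3}$$

### 4.2 Superlinear Refinement

A *$\delta$-table* is a function $\hat V$ with $|\hat V-V|\le\delta V$. Its errors may be arbitrary.

**Proposition 1.** *Assume (A1)–(A3). There is $\delta_0=\delta_0(K)>0$ such that the following holds for $\delta\le\delta_0$ and $\ell\ge1$. Given a $\delta$-table, a history and a wealth $w_0$, a randomized procedure defines a policy from that point and an estimate of $V$. With probability at least $1-e^{-\ell}$, both have relative error at most $\frac12\delta^{1+\alpha/4}$. Computing the estimate, or all positions along one history, takes $(N|Z|\ell/\delta)^C$ table lookups, forecasts and operations. All lookups are at wealth within $C\log(1/\delta)$ of $w_0$.*

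Acting greedily with respect to $\hat V$ would incur an error in each of the $N$ epochs. We instead group the epochs into a small number of *rounds* and incur one error per round.

The proof has five stages. We may take the starting history to be empty. Set
$$\rho=\delta^{\alpha/100},\qquad r=\rho^{1/5},\qquad J=\lceil\rho^{-6}\rceil,\qquad R=C_1\log(1/\delta),$$
where the constant $C_1$ is fixed in Stage 5. After that, $\delta_0$ is chosen small enough for all the inequalities below.

**Stage 1: Estimate the derivatives.**

Let $\hat V'$ and $\hat V''$ be the first and second central difference quotients of $\hat V$ with step $t=\delta^{1/(2+\alpha)}$. By (V3), their errors are at most $C(\delta/t+t^{1+\alpha})L$ and $C(\delta/t^2+t^\alpha)L$. With $\beta=\delta^{(1+\alpha)/(2+\alpha)}\ge\delta$, this gives
$$|\hat V'-V'|\le C\beta L,\qquad|\hat V''-V''|\le C\delta^{\alpha/3}L,\qquad\beta^2\le\delta^{1+\alpha/3}.\tag{4}$$
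Each round will lose only $O(\beta^2)$.

**Stage 2: Divide time into rounds.**

Let $\mathcal W$ consist of the points $w_0+i\rho$, $i\in\mathbb Z$, within distance $R+2$ of $w_0$. In a round that starts at history $h$ in epoch $n_0$, call a history $h'$ *far* if
$$|\hat V(h',y)-\hat V(h,y)|>\rho L(y)\quad\text{for some }y\in\mathcal W.$$
If $h'$ is not far, then (V1) gives
$$|V(h',y)-V(h,y)|\le C\rho L(y)\quad\text{whenever }|y-w_0|\le R+1.\tag{5}$$
Let $q_n$ be the probability, given $h_n$, that $h_{n+1}$ is far. It can be computed by enumerating $Z$. Let $\tau$ be the first $n\ge n_0$ such that $n=N$, or $h_n$ is far, or $\sum_{i=n_0}^n(q_i+|\mu_i|^2)>\rho$. The epochs $n_0\le n<\tau$ form the *quiet phase*, which satisfies
$$\sum_{n_0\le n<\tau}(q_n+|\mu_n|^2)\le\rho.\tag{6}$$
If $\tau=N$ or $h_\tau$ is far, the round ends at $\tau$. Otherwise it ends at $\tau+1$, after one *closing step*. The rounds do not depend on the agent's positions.

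To count the rounds, put $f_y(h)=V(h,y)/L(y)$ and $\Psi=\sum_{y\in\mathcal W}f_y^2\le CR/\rho$. Each $f_y$ is a nonnegative submartingale. So for a round from $h$ to $h'$,
$$\mathbb E[\Psi(h')\,|\,h]-\Psi(h)\ge\mathbb E\Big[\sum_y(f_y(h')-f_y(h))^2\,\Big|\,h\Big]\ge\frac{\rho^2}4\Pr(h'\text{ is far}\,|\,h).$$
The expected number of rounds that end at a far history is therefore at most $CR\rho^{-3}$. This expectation equals $\mathbb E\sum_{n<N}q_n$, since a round ends as soon as it reaches a far history.

Every round except the last either ends at a far history or contributes more than $\rho$ to $\sum_n(q_n+|\mu_n|^2)$. By (A2), the expected number of rounds is at most $CR\rho^{-4}\le\rho^{-5}/4$. The same bound holds conditionally from the start of any round. Applying Markov's inequality repeatedly yields
$$\Pr(\text{there are more than }J\text{ rounds})\le2^{-\lfloor1/\rho\rfloor}.\tag{7}$$

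**Stage 3: Show that optimal wealth barely moves in a quiet phase.**

In this stage and the next, we fix a round that starts at $(h,w)$ with $|w-w_0|\le R$, and we condition on $h$.

Let $n<\tau$ and $|y-w|\le1$. The history $h_n$ is not far. By (6), $h_\tau$ is far with conditional probability at most $\rho$. So (5) and (V1) give
$$\mathbb E_nV(h_\tau,y)\le V(h_n,y)+C\rho L(w).$$
By the submartingale property, the same holds with $\tau$ replaced by any stopping time $\sigma\in[n,\tau]$. Apply (3) at $(h_n,y)$ to the policy that does not trade. For the optimal wealth from $(h_n,y)$ we obtain
$$\mathbb E_n(W^*_\sigma-y)^2\le C\rho,\quad\text{provided that }|W_\sigma^*-y|\le C.$$
Taking $\sigma=n+1$ shows that $|\theta^*(h_n,y)|\le C\sqrt\rho$. Taking an exit time shows that $W^*$ moves more than $\rho^{1/4}$ away from $y$ by time $\tau$ with probability at most $C\sqrt\rho\le1/2$. Such a move has size at most $2\rho^{1/4}$ while wealth stays within 1 of $w$.

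Now start $W^*$ from $(h,w)$. Let $\sigma$ be the first time that $|W_n^*-w|>r/2$, or $\tau$ if that comes first. Travelling this far requires at least $\rho^{-1/20}/4-1$ successive moves, so
$$\Pr(\sigma<\tau)\le2^{1-\rho^{-1/20}/4}\le\delta^2.\tag{8}$$
Let $\theta^\circ$ follow the optimal policy before $\sigma$ and be zero from $\sigma$ on. Its positions and cumulative gains are bounded by $r$. By (V2) and (8),
$$\mathbb EV(h_\tau,W^*_\sigma)\le V(h,w)+C\delta^2L(w).\tag{9}$$

**Stage 4: Solve the quiet phase in a constant number of iterations.**

Give the position processes $(\theta_n)_{n_0\le n<\tau}$ the Hilbert norm $\|\theta\|^2=\mathbb E\sum_n\theta_n^\top\Sigma_n\theta_n$. Let $G_n\theta=\sum_{n_0\le i<n}\theta_i\cdot X_{i+1}$ and $G=G_\tau$. As a map into $L^2$, $G$ has the adjoint
$$(G^*\xi)_n=\Sigma_n^{-1}\mathbb E_n[\xi X_{n+1}].$$
The martingale part of $G\theta$ has $L^2$ norm $\|\theta\|$. By (6), the drift part is at all times at most $\sqrt\rho\,(\sum_n|\theta_n|^2)^{1/2}$ in absolute value. Together with Doob's inequality, this gives
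$$\|G^*G-I\|\le C\sqrt\rho,\qquad\mathbb E\max_n(G_n\theta)^2+\mathbb E\sum_n|\theta_n|^2\le C\|\theta\|^2.\tag{10}$$
Using (6) once more,
$$\mathbb E[(G\theta)^2;\,h_\tau\text{ is far}]\le2\,\mathbb E\sum_{n<\tau}q_n\big((G_n\theta)^2+|\theta_n|^2\big)\le C\rho\|\theta\|^2.\tag{11}$$

Put $a=\hat V''(h,w)\asymp L(w)$. Suppose that $h_\tau$ is not far. Taking second differences with step $\rho^{1/3}$ in (5) and using (V3), we get $|V''(h_\tau,w)-V''(h,w)|\le C\rho^{\alpha/3}L(w)$. By (4) and (V3),
$$|V''(h_\tau,w+y)-a|\le C\rho^{\alpha/5}L(w)\quad\text{for }|y|\le r.$$
Let $\bar y$ denote $y$ clipped to $[-r,r]$, and define
$$\psi(y)=\bar y-V'(h_\tau,w+\bar y)/a,\qquad T\theta=\theta+G^*\big(\psi(G\theta)-G\theta\big).$$
The random function $\psi$ has Lipschitz constant at most $C\rho^{\alpha/5}$ if $h_\tau$ is not far, and at most $C$ otherwise. By (10) and (11),
$$\|T\theta-T\theta'\|\le C\rho^{\alpha/5}\|\theta-\theta'\|\le\rho^{\alpha/10}\|\theta-\theta'\|.\tag{12}$$

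We next show that $\theta^\circ$ is almost a fixed point. Put $\xi^\circ=V'(h_\tau,W^*_\sigma)$ and $\xi^*=V'(h_\sigma,W^*_\sigma)$. Since $w+G\theta^\circ=W^*_\sigma$ and $|G\theta^\circ|\le r$, we have $T\theta^\circ-\theta^\circ=-G^*\xi^\circ/a$. Both $\xi^\circ$ and $\xi^*$ are bounded by $CL(w)$, and they agree unless $\sigma<\tau$. By (V2), $(G^*\xi^*)_n=0$ for $n<\sigma$. For $\sigma\le n<\tau$ it equals $\xi^*\Sigma_n^{-1}\mu_n$. So (6) and (8) give
$$\|G^*\xi^\circ\|\le C\delta L(w),\qquad\|T\theta^\circ-\theta^\circ\|\le C\delta.\tag{13}$$

The procedure starts from $\theta^0=0$ and iterates
$$\theta^{i+1}_n=\theta^i_n+\Sigma_n^{-1}\hat{\mathbb E}_n\big[(\hat\psi(G\theta^i)-G\theta^i)X_{n+1}\big].\tag{14}$$
Here $\hat\psi$ uses $\hat V'$ in place of $V'$, and $\hat{\mathbb E}_n$ averages over sampled continuations of $h_n$. Suppose for now that every such average is within $\delta/\sqrt N$ of its mean. Then $\|\theta^{i+1}-T\theta^i\|\le C\beta$ by (4). By (12) and (13),
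$$\|\theta^{i+1}-\theta^\circ\|\le\rho^{\alpha/10}\|\theta^i-\theta^\circ\|+C\beta.$$
Also $\|\theta^\circ\|\le C$ by (10). After $i^*=\lceil1000/\alpha^2\rceil$ iterations we therefore have $\|\theta^{i^*}-\theta^\circ\|\le C\beta$.

The agent plays $\theta^{i^*}$, but it stops trading for the rest of the quiet phase as soon as $|G_n\theta^{i^*}|+|\theta_n^{i^*}|>1$. Call the result $\tilde\theta$. Its gains are bounded by 1. Since $|G_n\theta^\circ|+|\theta_n^\circ|\le2r\le1/2$, (10) and Markov's inequality show that the agent stops with probability at most $C\beta^2$. Hence $\|G\tilde\theta-G\theta^\circ\|_2\le C\beta$, and so $\|\tilde\theta-\theta^\circ\|\le C\beta$. Taylor's theorem, (9) and (13) now give
$$\begin{aligned}\mathbb EV(h_\tau,w+G\tilde\theta)&\le\mathbb EV(h_\tau,W^*_\sigma)+\langle G^*\xi^\circ,\tilde\theta-\theta^\circ\rangle+CL(w)\|G\tilde\theta-G\theta^\circ\|_2^2\\&\le(1+C\beta^2)V(h,w).\end{aligned}\tag{15}$$

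**Stage 5: Join the rounds.**

Consider a closing step from wealth $y$, and let $\Phi(\theta)=\mathbb E_\tau V(h_{\tau+1},y+\theta\cdot X_{\tau+1})$. A ball of radius $C$ about the origin contains the minimizer, and on this ball the Hessian of $\Phi$ has eigenvalues $\asymp L(y)$. The agent searches a $\delta$-net of the ball, of size $(C/\delta)^d$, for the point at which the gradient computed from $\hat V'$ is smallest. By (4), the true gradient there has norm at most $C\beta L(y)$. So the step increases the expected value of $V$ by a factor of at most $1+C\beta^2$.

By (15), a whole round also increases it by a factor of at most $1+C\beta^2$. A round changes wealth by at most $C$.

Now let $\sigma$ be the first round boundary at which the horizon is reached, or $J$ rounds are complete, or $|W-w_0|>R$. The agent does not trade after $\sigma$. With $\zeta=J\beta^2\le2\delta^{1+0.27\alpha}$, we have
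$$\mathbb EV(h_\sigma,W_\sigma)\le(1+C\zeta)V(\emptyset,w_0).\tag{16}$$
By (V1), stopping at $\sigma$ adds at most $C\,\mathbb E[L(W_\sigma);\sigma<N]$ to the loss. We bound this expectation in three cases.

- There are more than $J$ rounds. By (7), this case contributes at most $2^{-\lfloor1/\rho\rfloor}e^{K(R+C)}L(w_0)\le\delta^2L(w_0)$.
- $W_\sigma>w_0+R$. By (1), this case contributes at most $e^{-R/K}L(w_0)$.
- $W_\sigma<w_0-R$. Let $W^*$ be optimal from $(\emptyset,w_0)$. Where $W_\sigma\le W_\sigma^*-1$, we have $L(W_\sigma)\le C\operatorname{gap}_{h_\sigma}(W_\sigma,W_\sigma^*)$, which contributes at most $C\zeta L(w_0)$ by (3) and (16). Elsewhere $L(W_\sigma)\le CL(W^*_\sigma)$ and $W^*_\sigma<w_0-R+1$, which contributes at most $Ce^{-cR}L(w_0)$ by (V4).

Choose $C_1$ so that $e^{-R/K}$ and $e^{-cR}$ are at most $\delta^2$. The policy is then $C\zeta$-optimal. Its loss lies in $[0,\delta^{-C}L(w_0)]$, so $\ell\delta^{-C}$ simulations estimate its mean within relative error $\delta^2$, except with probability $e^{-\ell}/2$. For small $\delta_0$, both errors are below $\frac12\delta^{1+\alpha/4}$.

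It remains to account for the averages in (14). Each is computed when first needed and then stored. This is equivalent to drawing all the samples in advance, so the positions form one well-defined policy. There are at most $i^*(|Z|+1)^N$ averages, and induction on $i$ bounds their summands by $(CN)^{i^*}$. Apply Hoeffding's inequality to each average, conditionally on the earlier ones on which it depends. By a union bound, $(N|Z|\ell/\delta)^C$ samples per average make all of them accurate, except with probability $e^{-\ell}/2$. Each sample needs at most $N$ values of the preceding iterate, and the recursion has constant depth $i^*$. This proves Proposition 1. □

### 4.3 Starting the Refinement

For $\lambda\in[0,1]$, let $M_\lambda$ be the market with returns $\frac12(X_{n+1}-(1-\lambda)\mu_n)$ and payment $\lambda B$. By Lemma 4, these markets satisfy (A1)–(A3) with constant $2K$, and their values satisfy $V^{\lambda'}\le(1+C|\lambda-\lambda'|)V^\lambda$. Jensen's inequality gives $V^0=L$. The market $M_1$ is the given one up to a rescaling of positions.

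PROOF OF THEOREM 1. Take $\alpha$ and $\delta_0$ for the constant $2K$, and decrease $\delta_0$ until $\delta_0^{\alpha/4}\le1/4$. Proposition 1 turns a $\delta$-table into a $\delta^{1+\alpha/4}$-table as follows. To look up $(h,w)$, round $w$ to a multiple of $\delta^2$, run the procedure, and store the answer. We call this one *level*.

Start from the exact table $L$ for $M_0$. A $\delta_0/4$-table for $M_\lambda$ is a $\delta_0$-table for $M_{\lambda'}$ whenever $|\lambda'-\lambda|\le c\delta_0$, and one level restores the accuracy $\delta_0/4$. So a constant number of levels produce a $\delta_0$-table for $M_1$.

Continue in $M_1$ with $\delta_{j+1}=\delta_j^{1+\alpha/4}$ until $\delta_{j+1}\le\epsilon$. The last level supplies the estimate and the policy. Altogether there are $O(\log\log(1/\epsilon))$ levels, and the sum of $\log(1/\delta)$ over the levels is $O(\log(1/\epsilon))$.

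All lookups thus lie within $O(\log(1/\epsilon))$ of $w_0$, and at most $(|Z|+1)^N\epsilon^{-C}$ table entries are relevant. Take $\ell=CN|Z|\log(1/\epsilon)$. A union bound, applied level by level, shows that all these entries are correct with probability at least $1-\epsilon$. The costs of the levels multiply to $(N|Z|\ell)^{C\log\log(1/\epsilon)}\epsilon^{-C}$. The theorem follows because $(\log(1/\epsilon))^{C\log\log(1/\epsilon)}=O(1/\epsilon)$. □

## 5. LIMITS OF RISK-SENSITIVE PLANNING

In this section $d=1$, $B=0$ and $Z=\{-1,1\}^2$. An observation $(X,\nu)$ consists of the return $X$ and a *news bit* $\nu$.

### 5.1 The Exponent Is Optimal

**Theorem 2.** *Let $U$ satisfy (A3). There is an integer $k_0=k_0(K)$ with the following property. Suppose that $k=\lfloor\log_2\log_2(1/\epsilon)\rfloor-k_0\ge1$ and $N\ge1024k$. Consider an algorithm that accesses the market only through forecasts. Suppose that, for every initial wealth and every market as above satisfying (A1) and (A2), it estimates $V$ within relative error $\epsilon$ with probability at least $2/3$. Then in the worst case it requests more than*
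$$\tfrac1{10}\big(N/(1024k)\big)^{k/2}$$
*forecasts. The same bound holds for finding the first position of an $\epsilon$-optimal policy.*

For small $\epsilon$, $|Z|=4$ and $N\ge1/\epsilon$, Theorems 1 and 2 show that the forecast complexity is $N^{\Theta(\log\log(1/\epsilon))}$ for every utility satisfying (A3). The markets in the proof need very many states when written as hidden Markov models. The theorem therefore does not exclude a polynomial algorithm that reads $P$ and $O$.

PROOF. Let $m$ be the largest power of two with $4km^2\le N$, so that $m>\frac14\sqrt{N/k}$. We define random *instances*, each with a level and a type $j\in\{0,1\}$.

A level-0 instance is a single epoch, in which $\Pr(X=1)$ is $4/5$ for type 0 and $1/2$ for type 1. Its news bit is uniform and independent. In all other epochs the observation is uniform on $Z$, so (A1) and (A2) hold. A level-$i$ instance has two parts.

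1. *A walk of $m^2$ epochs.* Each history $v$ in this part has an independent uniform sign $\chi_v$. A counter starts at zero. It moves by $\chi_vX$ in type 0 and by $\chi_v\nu$ in type 1.
2. *A selection of $\log_2(4m)$ epochs.* The news bits name one of $4m$ slots, and the returns do not affect what follows. Let $\bar y$ be the final counter clipped to $[-m,m]$. Independently for each end of the walk, a uniformly random set of $2m+\bar y$ slots has type 1, and the others have type 0. Each slot continues with an independent level-$(i-1)$ instance of its type.

Put $\phi=\frac12+\bar y/(4m)$. The final counter $y$ has $\mathbb Ey^2=m^2$ and $\mathbb Ey^4\le3m^4$, and $\bar y^2\ge y^2-y^4/(4m^2)$. Hence $\mathbb E\phi=\frac12$ and $\operatorname{Var}\phi\ge1/64$.

By backward induction, the value function of an instance depends only on its level and type. Indeed, changing a sign $\chi_v$ only reverses a position or relabels the news. Call this function $f_{i,j}$, and put $g_i=f_{i,1}-f_{i,0}$. At level 0, a small positive position in type 0 shows that $g_0\ge cL$.

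If the next value function is independent of a fair return, Jensen's inequality shows that not trading is optimal. So the value at the end of the walk is $f_{i-1,0}+\phi g_{i-1}$, and $f_{i,1}=f_{i-1,0}+\frac12g_{i-1}$.

In type 0 the returns drive the counter. The conditional expectation of $t(\phi-\frac12)$ then changes in each epoch by a known multiple of $X$, so some policy has exactly this gain. For $|t|\le1$, Taylor's theorem and (V1) give
$$f_{i,0}(w)\le f_{i,1}(w)+\big(tg'_{i-1}(w)+Ct^2L(w)\big)\operatorname{Var}\phi.$$
Choosing $t=-cg'_{i-1}(w)/L(w)$ yields $g_i\ge c(g'_{i-1})^2/L$.

Let $\gamma_i=\sup_w|g_i'(w)|/L(w)\le C$. Since $g_i(+\infty)=0$, integration and (1) give $g_i\le K\gamma_iL$. Therefore $\gamma_0\ge c$ and $\gamma_i\ge c\gamma_{i-1}^2$, which implies $\gamma_k\ge2^{-C2^k}$. By choosing $k_0$ large, we make $\epsilon/\gamma_k^4$ smaller than any prescribed constant. Fix $w_0$ with $|g_k'(w_0)|\ge\gamma_kL(w_0)/2$.

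The hard market begins with one fair epoch. If $X=1$, it continues with a random level-$k$ instance of unknown type $j$. Otherwise it continues with a fixed level-$k$ instance of type 1. This takes at most $4km^2$ epochs. To reach horizon $N$, we insert after the first epoch further fair epochs whose observations are ignored.

The least expected loss after a first position $\theta$ is
$$\Phi_j(\theta)=\tfrac12f_{k,j}(w_0+\theta)+\tfrac12f_{k,1}(w_0-\theta).$$
The function $\Phi_1$ is even and convex, so by (V1) an $\epsilon$-optimal position for $j=1$ has $|\theta|\le C\sqrt\epsilon$. For $j=0$ we have $\Phi_0(0)\le\Phi_1(0)$ and $|\Phi_0'(0)|\ge\gamma_kL(w_0)/4$, so
$$\min\Phi_0\le\Phi_0(0)-c\gamma_k^2L(w_0).$$
A position with $|\theta|\le C\sqrt\epsilon$ improves on $\Phi_0(0)$ by at most $C\sqrt\epsilon L(w_0)$, so it is not $\epsilon$-optimal for $j=0$. Thus either an $\epsilon$-accurate value or an $\epsilon$-optimal first position determines $j$.

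A forecast reveals at most the type of one level-0 instance. Fix the coins of an algorithm that makes at most $(m/8)^k/10$ forecasts. By Lemma 5, the probabilities of each transcript under the two types are within a factor $e^{1/10}$ of each other. The algorithm therefore identifies a uniformly random $j$ with probability at most $0.55$. Since $(m/8)^2>N/(1024k)$, the theorem follows. □

### 5.2 The Sharpe Bound Is Needed

**Theorem 3.** *Let $U(w)=-e^{-w}$. Consider explicitly given hidden Markov markets with one asset, $B=0$ and a horizon in unary, which satisfy (A1) with $K=5$ but need not satisfy (A2). Approximating $V(\emptyset,0)$ within any constant factor is PSPACE-hard.*

PROOF. Every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [19]. Encode the verifier's final test in CNF, with auxiliary variables set last by the prover. This gives a formula whose variables are set in order, each by the prover or by a fair coin. The prover can satisfy it with probability 1 on yes-instances and with probability at most $1/2$ on no-instances.

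Repeat clauses until their number $M$ is a power of two, and append $\log_2M$ coin variables that select a clause. Let $n$ be the total number of variables, and let $p^*$ be the highest achievable probability that the selected clause is true. Then $p^*=1$ on yes-instances and $p^*\le1-1/(2M)$ on no-instances.

The hidden state initially contains a uniformly random clause index. The first $n$ observations are uniform and independent of it. Variable $t$ is read from the $t$-th return if it is a coin, and from the $t$-th news bit otherwise. The state also records the epoch, the latest observation, whether its clause has been satisfied, and whether the selecting coins so far match its index.

The next return is fair. The accompanying news bit announces whether the hidden clause was both selected and satisfied, and the state retains this bit. If so, $H=20Mn$ fair epochs follow. Otherwise $H$ epochs with $\Pr(X=1)=4/5$ follow. The model has polynomial size.

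Write $V(h,w)=e^{-w}v(h)$. After $n$ epochs, $v=(4/5)^H$ if the selected clause is false, and $1/M\le v\le1$ if it is true. As in Section 2, a coin variable takes the geometric mean of the next two values. A prover variable takes their arithmetic mean, which is between half their maximum and their maximum. Backward induction on $\log v$ gives
$$2^{-n}M^{-1}(4/5)^{H(1-p^*)}\le v(\emptyset)\le(4/5)^{H(1-p^*)}.$$
So $v(\emptyset)\ge4^{-n}$ on yes-instances, while $v(\emptyset)\le(4/5)^{10n}\le8^{-n}$ on no-instances. □

## 6. CONCLUSIONS AND RELATED WORK

Under (A1)–(A3), a price-taking investor can plan in almost polynomial time with any number of hidden states. The remaining exponent $\log\log(1/\epsilon)$ cannot be removed by using forecasts alone. Our constants are large, so Theorem 1 is a complexity result and not yet a practical solver. It does not cover position limits, unobserved returns, a growing number of assets, or power, logarithmic and piecewise linear utilities. We leave open whether explicit hidden Markov markets satisfying (A1)–(A3) admit a fully polynomial scheme.

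Risk-Sensitive POMDPs with piecewise linear utilities are the subject of [14]. Information states for general utilities and for sums of exponentials appear in [2, 1], and investment under a hidden Markov drift is studied in [18]. These works rely on dynamic programming over beliefs or larger information states. POMDP planning is PSPACE-hard already for expected reward [16], and this hardness carries over to many risk measures [13]. In Theorem 3, by contrast, actions affect neither states nor observations, so the difficulty is due to risk aversion. Its starting point is stochastic satisfiability with a gap, as in [6].

The closest algorithms that we know are the recursive gradient methods of Zhang and Jaillet [21] and of Cetin, Chen and Goldberg [5]. They treat different convex programs and reach total error $\epsilon N$ at a cost exponential in a power of $1/\epsilon$. Evaluating iterates on demand and storing them, as we do in (14), is their technique. Multilevel Picard methods handle semilinear equations [7], and Bellman equations with finitely many actions and a discount factor bounded away from one [3]. They can suffer from the curse of dimensionality in other control problems [9].

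Superlinear refinement goes back to the view of policy iteration as Newton's method [17]. Grill et al. [8] use a recursion from accuracy $\epsilon$ to accuracy about $\sqrt\epsilon$ for discounted planning with entropy regularization. Our division into rounds and the estimate (V3) make such a recursion work uniformly in the horizon, for a general utility.

The variational formula for $V''$ in Lemma 1 is a one-step form of that of Kramkov and Sîrbu [12]. The stopping arguments in Lemmas 2 and 3 adapt the reverse Hölder and John–Nirenberg arguments for martingales [10]. Recursively hidden instances underlie the query lower bounds of [4, 20], and a doubly logarithmic exponent also occurs in [20].

## APPENDIX

Lemmas 1–4 assume (A1)–(A3).

**LEMMA 1.** *The function $V(h,\cdot)$ is $C^2$, with $-V''/V'\in[1/K,K]$, and (V1) and (V2) hold. Moreover, $|\partial_w\theta^*|\le C$ and*
$$V''(h_n,w)=\min_\eta\ \mathbb E_n\big[V''(h_{n+1},w+\theta^*\cdot X_{n+1})(1+\eta\cdot X_{n+1})^2\big],\tag{17}$$
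*where the minimum is attained at $\eta=\partial_w\theta^*$.*

PROOF. By (1), $L(w+y)\ge L(w)+L'(w)y+cL(w)(y^-)^2$. So (A1) gives
$$\mathbb E_nL(w+\theta\cdot X_{n+1})\ge L(w)\big(1-K|\theta||\mu_n|+c|\theta|^2\big).\tag{18}$$
The left side is thus at least $(1-C|\mu_n|^2)L(w)$. It is also at least $L(w)/K$, because $\theta\cdot X_{n+1}\le0$ with probability at least $1/K$. Hence it is at least $e^{-C|\mu_n|^2}L(w)$. Under any policy, $L(W_n)\exp(C\sum_{i<n}|\mu_i|^2)$ is therefore a submartingale, and (A2) gives $V\ge cL$. Not trading gives $V\le CL$. With (18), these two bounds show that the objective in (2) is coercive and that its minimizers have norm at most $C$.

We now use backward induction. Write $X=X_{n+1}$, and write $V_+'$ and $V_+''$ for the derivatives at $(h_{n+1},w+\theta^*\cdot X)$. The objective in (2) has a positive definite Hessian. So $\theta^*$ is unique and satisfies $\mathbb E_n[V_+'X]=0$, and it is $C^1$ by the implicit function theorem. The envelope theorem gives $V'=\mathbb E_nV_+'$. Together with (2), this proves (V2).

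Put $\eta=\partial_w\theta^*$. Differentiating the last two identities gives
$$\mathbb E_n[V_+''(1+\eta\cdot X)X]=0,\qquad V''=\mathbb E_n[V_+''(1+\eta\cdot X)],$$
which proves (17).

Under the one-step law with density $V'_+/V'$, the return $X$ has mean zero. So $(1+\eta\cdot X)^2$ has mean at least 1, with equality at $\eta=0$. By (17), the bounds $1/K\le-V''/V'\le K$ pass from epoch $n+1$ to epoch $n$. Integrating them from $w$ to $\infty$ gives $-V'\asymp V$, which completes (V1). Finally, (17) and (V1) give $\mathbb E_n(1+\partial_w\theta^*\cdot X)^2\le C$, so $|\partial_w\theta^*|\le C$. □

In the next two proofs we take the starting history to be empty. We write $V'_n$ and $V''_n$ for the derivatives at $(h_n,W^*_n)$. Let $Q$ be the law with density process $V_n'/V_0'$. By (V2), the returns have conditional mean zero under $Q$.

**LEMMA 2.** *Property (V3) holds.*

PROOF. Let $D_n=\prod_{i<n}\big(1+\partial_w\theta^*(h_i,W_i^*)\cdot X_{i+1}\big)$. Then $D$ is a $Q$-martingale and $|D_{n+1}|\le C|D_n|$. By (17), $V_n''D_n^2/V_0''$ is the density process of a probability law $\tilde Q$. By Lemma 1, the density of $\tilde Q$ with respect to $Q$ at epoch $n$ lies between $K^{-2}D_n^2$ and $K^2D_n^2$. In particular, $\mathbb E_QD_\sigma^2\le K^2$ for every stopping time $\sigma$.

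We first bound the tail of $D$ under $\tilde Q$. Let $\mathcal A$ be the event that $|D|$ never exceeds $2K^2$. Let $\sigma$ be the first time that it does, with $\sigma=N$ on $\mathcal A$. Then
$$\mathbb E_Q[|D_\sigma|;\mathcal A^c]\le\mathbb E_QD_\sigma^2/(2K^2)\le\tfrac12.$$
Since $\mathbb E_QD_\sigma=1$, we get $\mathbb E_Q[D_N;\mathcal A]\ge\frac12$. By Cauchy–Schwarz, $\mathbb E_Q[D_N^2;\mathcal A]\ge\frac14$, and so $\tilde Q(\mathcal A)\ge1/(4K^2)$.

The same argument applies conditionally to $D/D_n$ from any history with $D_n\ne0$, and the other histories have $\tilde Q$-probability zero. Each crossing multiplies $|D|$ by at most $2CK^2$. Iterating, we find $\kappa=\kappa(K)>0$ such that
$$\tilde Q(\max_n|D_n|>y)\le Cy^{-\kappa}\qquad(y\ge1).\tag{19}$$

Let $t=|w'-w|\in(0,1]$. Let $W$ be the optimal wealth from $w'$, and put $\Delta=W-W^*$. Now let $\sigma$ be the first time that $|\Delta_n|>\sqrt t$, or $N$ if there is none, and put $\mathcal E=\{|\Delta_\sigma|>\sqrt t\}$. Since $|\partial_w\theta^*|\le C$, we have $|\Delta_\sigma|\le C\sqrt t$.

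As $W$ is optimal, the right side of (3) is at most $Ct^2L(w)$. The left side is at least $cL(w)\mathbb E_Q\Delta_\sigma^2$. Hence $Q(\mathcal E)\le Ct$. Using (19) with $y=t^{-1/4}$,
$$\tilde Q(\mathcal E)\le K^2y^2Q(\mathcal E)+Cy^{-\kappa}\le C(t^{1/2}+t^{\kappa/4}).$$

By the minimality in (17), $V''(h_n,W_n)D_n^2$ is a submartingale under the original law. Therefore
$$V''(\emptyset,w')\le\mathbb E[V''(h_\sigma,W_\sigma)D_\sigma^2]=V''(\emptyset,w)\ \mathbb E_{\tilde Q}\frac{V''(h_\sigma,W_\sigma)}{V''(h_\sigma,W^*_\sigma)}.$$
The ratio is always at most $C$. Outside $\mathcal E$ we have $\sigma=N$ and $|\Delta_N|\le\sqrt t$, so (A3) bounds the ratio by $1+Ct^{1/(2K)}$. Thus $V''(\emptyset,w')\le(1+Ct^\alpha)V''(\emptyset,w)$ with $\alpha=\min\{1/(2K),\kappa/4\}$. Exchanging $w$ and $w'$ completes the proof. □

**LEMMA 3.** *Property (V4) holds.*

PROOF. For any stopping time $\sigma$, (V1) and (1) give
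$$1=\mathbb E_Q[V_0'/V_\sigma']\ge c\,\mathbb E_Q[L(w)/L(W^*_\sigma)]\ge c\,\mathbb E_Q(W_\sigma^*-w)^+.$$
As $W^*$ is a $Q$-martingale, $\mathbb E_Q|W_\sigma^*-w|\le C$. So there is a constant $R_0$ such that $W^*$ leaves $[w-R_0,w+R_0]$ with $Q$-probability at most $1/2$. Its steps are bounded by $C$, and the argument restarts at each exit. Hence $Q(\max_n|W_n^*-w|\ge R)\le Ce^{-cR}$. Finally, $\mathbb E[L(W_\sigma^*);\mathcal E]\asymp L(w)Q(\mathcal E)$ for every event $\mathcal E$ determined by time $\sigma$. □

**LEMMA 4.** *The markets $M_\lambda$ satisfy (A1)–(A3) with constant $2K$, and $V^{\lambda'}\le(1+C|\lambda-\lambda'|)V^\lambda$.*

PROOF. For the first claim, only the downside condition needs an argument. Put $\xi=u\cdot X_{n+1}$ and $\xi_\lambda=\xi-(1-\lambda)\mathbb E_n\xi$. If $\mathbb E_n\xi\ge0$, then $\xi_\lambda^-\ge\xi^-$. Otherwise $\xi_\lambda$ has nonpositive mean and $\xi_\lambda\ge\xi$, so
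$$\mathbb E_n\xi_\lambda^-\ge\mathbb E_n\xi_\lambda^+\ge\mathbb E_n\xi^+\ge1/K.$$

For the second claim, put $t=|\lambda-\lambda'|$ and choose a constant $c_0>0$ with $c_0L\le V^\lambda$. Define $F=(1+t)V^\lambda-tc_0L$, so that $V^\lambda\le F\le(1+t)V^\lambda$. Let $\theta$ be the optimal position in $M_\lambda$ at $(h_n,w)$, and let $X^\lambda$ be the next return in $M_\lambda$. By (2) and (18),
$$\mathbb E_nF(h_{n+1},w+\theta\cdot X^\lambda)\le F(h_n,w)+tL(w)\big(C|\theta||\mu_n|-c|\theta|^2\big).$$
Replacing $X^\lambda$ by $X^{\lambda'}$ changes the left side by at most $Ct|\theta||\mu_n|L(w)$. Completing the square gives
$$\mathbb E_nF(h_{n+1},w+\theta\cdot X^{\lambda'})\le(1+Ct|\mu_n|^2)F(h_n,w).$$
Use this feedback rule in $M_{\lambda'}$. Then $F(h_n,W_n)\exp(-Ct\sum_{i<n}|\mu_i|^2)$ is a supermartingale, so (A2) gives $\mathbb EF(h_N,W_N)\le(1+Ct)V^\lambda(h,w)$. The claim follows because
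$$L(W_N+\lambda'B)\le(1+Ct)L(W_N+\lambda B)\le(1+Ct)F(h_N,W_N).\qquad\square$$

For the last lemma, *evidence* $e$ about an instance from Section 5.1 is a list of $|e|$ locations of level-0 instances, each with a claimed type. Let $\Pr_j(e)$ be the probability that a random instance of type $j$ agrees with $e$. Define
$$\Gamma(e)=\min\{1,\ |\log({\Pr}_1(e)/{\Pr}_0(e))|\},$$
with $\Gamma=0$ if both probabilities vanish and $\Gamma=1$ if just one does. In all cases $\Pr_{1-j}(e)\ge(1-\Gamma(e))\Pr_j(e)$.

**LEMMA 5.** *At level $i$, $\Gamma(e)\le(8/m)^i|e|$.*

PROOF. Level 0 is immediate. At level $i$, split $e$ among the level-$(i-1)$ instances, and let $\omega$ be the sum of their values of $\Gamma$. By induction it suffices to prove $\Gamma(e)\le8\omega/m$, so we may assume $\omega\le m/8$.

For a history $v$ of the walk, let $\omega_v$ be the part of $\omega$ that lies below $v$. For each integer $y$, let $F_v^j(y)$ be the probability of the evidence below $v$ when the type is $j$ and the counter at $v$ is set to $y$.

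If $v$ is an end of the walk, then $F_v^j=F_v$ does not depend on $j$. A unit change of $y$ either has no effect or can be realized by flipping a uniformly chosen slot of one type. There are at least $m$ slots of each type, so
$$F_v(y\pm1)\ge(1-\omega_v/m)F_v(y).$$
If some $F_v$ vanishes identically, then $\Gamma(e)=0$. Otherwise each $\log F_v$ is Lipschitz with constant $2\omega_v/m$.

At an earlier history $v$ with children $v_1,\dots,v_4$,
$$F_v^j(y)=\mathbb E\prod_{a=1}^4F^j_{v_a}(y+\xi_a),$$
where each increment $\xi_a$ is $\pm\chi_v$. By induction, $\log F_v^j$ is also Lipschitz with constant $2\omega_v/m$. Write $F^j_{v_a}(y+\xi)=\bar F_a^j\,(1+\xi t_a)$ for $\xi=\pm1$, where $\bar F^j_a$ is the average of the two values. Then $|t_a|\le2\omega_{v_a}/m$, so $\sum_a|t_a|\le1/4$.

For either type, the terms of odd degree in $\mathbb E\prod_a(1+\xi_at_a)$ vanish. Consequently
$$\Big|\log F_v^j(y)-\sum_a\log\bar F_a^j\Big|\le4\sum_{a<a'}|t_at_{a'}|\le\frac8{m^2}\Big(\omega_v^2-\sum_a\omega_{v_a}^2\Big).$$
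Let $\Delta_v=\sup_y|\log F_v^0(y)-\log F_v^1(y)|$. It vanishes at the ends of the walk, and the last display gives
$$\Delta_v\le\sum_a\Delta_{v_a}+\frac{16}{m^2}\Big(\omega_v^2-\sum_a\omega_{v_a}^2\Big).$$
This sum telescopes over the walk, so $\Gamma(e)\le16\omega^2/m^2\le2\omega/m$. □
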